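# A Short Proof of the Punishment Thresholds for Collaborative Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Min, Huang, and Shin showed that a large enough collective fine deters colluding, reward-maximizing users from attacking collaborative spectrum sensing. Their proof enumerates the attackers' options in three classes of sensing states. We replace the enumeration by a single comparison with the reward for sharing the channel. The model is theirs: identical sensors, independent time slots, and a collision penalty for which the OR-rule is optimal. The proof takes a few lines and gives the exact threshold for the fine. The same comparison gives the exact discount-factor threshold for their indirect punishment, under their additional assumption that an isolated honest user does not transmit. This threshold can exceed one, so ending collaboration does not always deter patient attackers.

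## I. Introduction

In a cognitive radio network (CRN), secondary users (SUs) may use a licensed channel while its primary user (PU) is silent. One SU cannot detect the PU reliably, so the SUs send their sensing results to a fusion center, which announces whether to transmit. This invites abuse. A group of attackers can report that the channel is busy and then use it alone.

Duan *et al.* [1] observed that such an attack sometimes leaves evidence, namely a collision with the PU after a busy announcement. They proposed two responses. The *direct* punishment fines every SU, and the *indirect* punishment ends collaborative sensing. Their main theorem [1, Theorem 2] gives a fine above which all attacks are prevented.

This paper gives a shorter proof of that theorem. We compare every action with the outcome in which all SUs share the channel, *even in states where the attackers cannot bring that outcome about*. Honest behavior already obtains the better of sharing and silence. It therefore suffices to make exclusive use worse than sharing, and one inequality does so in all states.

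Sections II and III fix the model and the condition on the collision penalty (Condition I). The results are as follows.

- *One comparison:* Section IV bounds the gain over sharing by a constant times the probability of detection.
- *Exact direct punishment:* Section V deduces [1, Theorem 2] in full, together with a converse.
- *Exact indirect punishment:* Section VI sums the same bound over time. This recovers [1, Theorem 3] and yields a counterexample to [1, Theorem 5].

**Table I. Conditions for preventing all attacks (notation in Sections III–VI)**

| Mechanism | Assumptions | Necessary and sufficient condition |
|---|---|---|
| Direct, one slot or discounted | A1–A3, Condition I | $MC_b>G$ |
| Indirect, discounted | A1–A4, Condition I | $\frac{\delta}{1-\delta}(h-v)>G$ |

### A. Related Work

Zhang *et al.* [3] survey falsification attacks and defenses. The closest work is [1], to which the model, both mechanisms, and the sufficient thresholds are due. Its proof of the main theorem, the simplest we know of, has eight branches and reuses rewards computed in earlier propositions. For one attacker, [1, Theorem 4] reaches a one-term threshold by deriving three constraints and comparing them. A journal version appeared as [2]. We have not seen its full text, and all theorem numbers and comparisons here refer to [1]. Wang *et al.* [4] later treated a related problem with a principal-agent model.

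The economic ideas we use are classical. Becker [5] weighs the gain from an offense against the expected fine, and Holmström [6] uses group penalties when the offender cannot be identified. Green and Porter [7] and Abreu *et al.* [8] deter deviations through a loss of future reward triggered by a noisy public signal.

Our contribution is the choice of comparison, which saves work in three places. First, the attackers' options need not be listed state by state. Second, only one constraint on the fine arises. Finally, the indirect punishment needs no Markov decision process and no division into parameter regimes.

## II. Preliminary

### A. CRN Model and Assumptions

There are $N$ SUs, of which $M$ are attackers, with $1\le M<N$. In each slot the channel is idle with probability $P_I\in(0,1)$. We use the assumptions of [1], spelling out the independence on which its formulas rely.

- **A1.** Given the channel state, the SUs' binary sensing results are independent. All SUs have false alarm probability $P_f>0$ and missed detection probability $P_m>0$.
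- **A2.** All SUs face the same channel state. Channel states and sensing results are independent across slots.
- **A3.** All SUs have the same transmission rate, normalized to $1$.

We take $P_f+P_m<1$, since otherwise Condition I below cannot hold.

### B. Spectrum Sensing and Opportunistic Access Model

A slot has two phases.

- *Phase I:* Honest SUs report their results truthfully. The attackers see all $N$ results and then choose their reports jointly. The fusion center announces *idle* or *busy*.
- *Phase II:* Honest SUs transmit exactly when the announcement is idle. Each attacker is free to transmit or wait. If the channel is idle, the transmitting SUs divide the unit rate equally.

### C. Collision Penalty

If anyone transmits on a busy channel, no rate is earned and every SU pays a collision penalty $C_p>0$. We call a collision after a busy announcement an *alarm*.

The attackers' reward is their total rate minus their total payments. In the "attack-and-run" scenario they maximize its expectation in one slot. In the "stay-with-attacks" scenario they maximize its expected discounted sum, with discount factor $\delta\in(0,1)$. Their policy may be randomized and may depend on the past.

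An *attack* is an action that makes the set of transmitting SUs differ from the set under honest behavior. This covers any change of the announcement and any disobedience of it. As in [1], a report that changes nothing is not counted. A mechanism *prevents all attacks* if every policy that attacks with positive probability earns strictly less in expectation than honest behavior.

## III. Decision Fusion Rule

The fusion center uses the OR-rule: it announces idle exactly when all reports say idle. Define

$$
L=\frac{P_I}{1-P_I}\left(\frac{1-P_f}{P_m}\right)^{N},\qquad
\rho=\frac{P_fP_m}{(1-P_f)(1-P_m)}<1 .
$$

Fix the sensing results of a slot, and suppose that $k$ of them say busy. Let $p>0$ and $q>0$ be the conditional probabilities that the channel is idle and busy. Bayes' rule gives

$$
p/q=L\rho^k\le L. \tag{1}
$$

If all $N$ SUs were to transmit, the attackers' expected reward would be the *sharing reward*

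$$
S=\frac MN\,p-MC_p\,q. \tag{2}
$$

The standing hypothesis of [1] is

$$
\texttt{Condition I:}\qquad L\rho/N<C_p<L/N .
$$

By (1) and (2), it says exactly that

$$
S>0\ \text{ if } k=0,\qquad S<0\ \text{ if } k\ge1. \tag{3}
$$

Under honest behavior everybody transmits if $k=0$, and nobody does otherwise. So honest behavior selects the strictly better of these two outcomes and earns $S^+=\max(S,0)$.

## IV. Attackers' Behaviors Without Punishment

Let $R$ be the attackers' expected reward for an action, given the sensing results and before any punishment. Put

$$
G=\left(1-\frac MN\right)L .
$$

**Proposition 1.** *Assume A1–A3, and suppose that some but not all SUs transmit.*

*(a) If the announcement is idle, then $R<S$.*

*(b) If the announcement is busy, then $R\le S+Gq$, with equality when $k=0$.*

*Proof.* In (a), the honest SUs transmit together with $j<M$ attackers. The attackers pay the same penalty as in (2) and receive the smaller share $j/(N-M+j)<M/N$. In (b), only attackers transmit, so

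$$
R=p-MC_p\,q=S+\left(1-\frac MN\right)p .
$$

By (1), $p\le Lq$, with equality when $k=0$. ∎

## V. Attack-Prevention Mechanism: A Direct Punishment

Under the direct punishment, every SU pays an additional fine $C_b$ at each alarm.

**Theorem 1.** *Assume A1–A3 and Condition I. In either scenario, the direct punishment prevents all attacks if and only if*

$$
C_b>\frac GM=\frac{P_I}{1-P_I}\left(\frac{1-P_f}{P_m}\right)^{N}\left(\frac1M-\frac1N\right). \tag{4}
$$

*Proof.* An action has no effect on later slots, so it suffices to treat one slot. The fine applies only in case (b) of Proposition 1, where its expected cost to the attackers is $MC_bq$.

If $MC_b>G$, every outcome in which some but not all SUs transmit therefore pays less than $S$. The other two outcomes pay $S$ and $0$, and honest behavior selects the strictly better one.

If $MC_b\le G$, then at $k=0$ the attackers can report busy and transmit alone. This pays $S+(G-MC_b)q$, which is at least the honest reward $S$. ∎

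In our notation, [1, Theorem 2] states that all attacks are prevented when $C_b$ exceeds

$$
C_b^{th}(M)=L\max\left(\frac{\rho}{M}-C_p,\ \frac1M-\frac1N\right).
$$

Since $C_b^{th}(M)\ge G/M$, that theorem follows at full strength.

**Observation 1.** The threshold (4) does not depend on $C_p$. It increases with $N$ and $P_I$ and decreases with $M$. A fusion center that does not know $M$ can use any fine above $L(1-1/N)$.

**Observation 2.** Under the OR-rule, Condition I cannot be dropped.

Indeed, if $C_p\ge L/N$, the attackers lose nothing by reporting busy and waiting when $k=0$. If $C_p\le L\rho/N$ and the only busy result is theirs, they lose nothing by hiding it and sharing the channel. Neither attack can raise an alarm, so no fine prevents it.

Appendix B treats other fusion rules and an attacker whose radio differs from the others.

## VI. Attack-Prevention Mechanism: An Indirect Punishment

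Under the indirect punishment there is no fine, but collaborative sensing ends permanently after the first alarm. Following [1], this section also assumes

$$
\textbf{A4:}\qquad C_p>\frac{P_I}{1-P_I}\,\frac{1-P_f}{P_m}.
$$

An SU that relies on its own result then expects a loss from transmitting. Honest SUs thus stay silent after the alarm, and the attackers see only their own $M$ results.

Let $h=\mathbb E[S^+]$ be the attackers' expected reward per slot under honest behavior. Let $v$ be their best expected reward per slot after the alarm. Writing

$$
w_n=\frac{P_I(1-P_f)^n}{n}-(1-P_I)P_m^nC_p ,
$$

we have $h=Mw_N$. After the alarm it is best to transmit exactly when the conditional expected reward is positive, so

$$
v=\sum_{j=0}^M\binom Mj\Big[P_I(1-P_f)^{M-j}P_f^{\,j}-MC_p(1-P_I)P_m^{M-j}(1-P_m)^j\Big]^+ . \tag{5}
$$

**Theorem 2.** *Assume A1–A4 and Condition I. Then $G+h-v>0$. In the "stay-with-attacks" scenario, the indirect punishment prevents all attacks if and only if*

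$$
\delta>\delta^*=\frac{G}{G+h-v}. \tag{6}
$$

*In particular, some $\delta<1$ prevents all attacks if and only if $h>v$.*

Appendix A contains the proof.

To recover [1, Theorem 3], note that it concerns the "non-aggressive" regime $L\rho<MC_p$. Given $j\ge1$ busy results among the attackers alone, the odds of an idle channel are

$$
L\left(\frac{P_m}{1-P_f}\right)^{N-M}\rho^j\le L\rho<MC_p .
$$

Only the term $j=0$ of (5) can then be nonzero. Hence $v=Mw_M^+$ and

$$
\delta^*=\left(1+\frac{w_N-w_M^+}{L\,(1/M-1/N)}\right)^{-1}.
$$

This is the weak-cooperation threshold of [1] when $w_M\le0$, and its strong-cooperation threshold when $w_M>0$.

**Observation 3.** Even under A1–A4 and Condition I, the indirect punishment can fail for every $\delta\in(0,1)$.

Take $N=5$, $M=4$, $P_I=1/2$, and $P_f=P_m=1/11$, so that $L=10^5$ and $\rho=1/100$. Condition I reads $200<C_p<20000$, and A4 reads $C_p>10$. We have

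$$
h=\frac{80000-4C_p}{2\cdot 11^5},\qquad v\ge 4w_4=\frac{110000-44C_p}{2\cdot11^5}.
$$

Thus $v>h$ for $200<C_p<750$, and the equality case of (8) below makes an attack strictly profitable for every $\delta$. Removing the honest competitor is worth more to the attackers than its sensing report.

The value $C_p=240$ lies in the "aggressive" regime $L\rho\ge MC_p$. It contradicts [1, Theorem 5], which asserts a threshold in $(0,1)$ throughout that regime. The value $C_p=500$ lies in the non-aggressive regime. There [1, Theorem 3] remains true, but its threshold exceeds one.

## VII. Conclusions and Future Work

In the model of [1], the attackers' gain over honest behavior is at most $G$ times the probability of an alarm, and this bound is attained. Each punishment therefore succeeds exactly when an alarm costs them more than $G$. That cost is $MC_b$ for the direct punishment and, under A4, $\delta(h-v)/(1-\delta)$ for the indirect one.

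Two extensions raised in [1] are not covered here.

- If channel states are correlated across slots, the odds in (1) depend on the history.
- If announcements can be misheard, honest behavior can also raise alarms.

## Appendix

### A. Proof of Theorem 2

In a slot with collaborative sensing, let $\alpha$ be the probability of an alarm given the sensing results and the action. It equals $q$ in case (b) of Proposition 1 and $0$ otherwise. Every action therefore satisfies

$$
R\le S^++G\alpha . \tag{7}
$$

Equality holds for honest behavior, and for reporting busy and transmitting alone at $k=0$.

In such a slot the attackers can earn $v$ by reporting busy and using their best post-alarm access rule. An alarm requires a busy channel, so averaging (7) gives $v\le h+G(1-P_I)<h+G$. This is the first claim.

Now fix any policy. Let $r_t$ be the reward in slot $t\ge0$. Let $\tau$ be the slot of the first alarm, with $\tau=\infty$ and $\delta^\tau=0$ if there is none. The event $\{\tau\ge t\}$ is decided before slot $t$. By A2, the channel state and sensing results of slot $t$ are independent of the past. Hence (7) and the definition of $v$ give

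$$
\mathbb E[r_t]\le h\Pr(\tau\ge t)+G\Pr(\tau=t)+v\Pr(\tau<t).
$$

Multiply by $\delta^t$ and sum. Since $\sum_t\delta^t\Pr(\tau<t)=\frac{\delta}{1-\delta}\mathbb E[\delta^\tau]$, we obtain

$$
\sum_{t\ge0}\delta^t\,\mathbb E[r_t]\le\frac h{1-\delta}+\mathbb E[\delta^\tau]\left[G-\frac{\delta}{1-\delta}(h-v)\right]. \tag{8}
$$

Honest behavior earns $h/(1-\delta)$, and the bracket is negative exactly when $\delta>\delta^*$.

Suppose $\delta>\delta^*$. By (8), a policy with $\Pr(\tau<\infty)>0$ earns strictly less than honest behavior. A policy with $\Pr(\tau<\infty)=0$ almost surely avoids case (b), because $q>0$. By (3) and Proposition 1(a), each of its attacks pays strictly less than $S^+$, while its other actions pay $S^+$. So it also earns strictly less if it attacks with positive probability.

Suppose $\delta\le\delta^*$. Until the alarm, let the attackers report busy and transmit alone when $k=0$, and behave honestly otherwise. After the alarm, let them use their best access rule. This policy attains equality in (7), and hence in (8). It attacks with positive probability and earns at least the honest reward, strictly more if $\delta<\delta^*$. ∎

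### B. Relaxation of the OR-Rule and of Assumptions A1 and A3

The sufficiency proof in Theorem 1 uses only two facts about sensing and fusion. One is $0<p\le Lq$. The other is that $S\ne0$ and that truthful reports produce an idle announcement exactly when $S>0$.

*Other fusion rules.* Suppose the fusion center announces busy when at least $n$ reports say busy, where $1\le n\le N$, and that $L\rho^n/N<C_p<L\rho^{n-1}/N$. Both facts hold, so (4) still prevents all attacks.

*A different attacker.* Suppose a single attacker has rate $r_A>0$ and positive error probabilities with $P_{f,A}+P_{m,A}<1$. Replace $p$ by $r_Ap$ in the rewards, and replace $L$ by

$$
L_A=r_A\,\frac{P_I}{1-P_I}\left(\frac{1-P_f}{P_m}\right)^{N-1}\frac{1-P_{f,A}}{P_{m,A}} .
$$

Bayes' rule gives $r_Ap\le L_Aq$. If the OR-rule is optimal for this attacker, in the sense that (3) holds, then every $C_b>L_A(N-1)/N$ prevents all attacks. This is the threshold of [1, Theorem 4], whose proof also appeals to the optimality of the OR-rule.
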